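\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\RN}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Kd}{K_{\mathrm d}}
\newcommand{\Kb}{K_{\mathrm b}}
\newcommand{\Rbd}{R_{\mathrm{bd}}}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\LARGE\bf Global Analysis of Gradient-Based Formation Control with Heterogeneous Sensing: A Gain Bound, Collisions, and the Generically Stable Bipartite Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study teams in which each robot runs either the distance-based or the bearing-only gradient law, and neighbors run different laws. For three robots, the desired shape is known to be locally stable. We prove global results. Consider one distance robot whose bearing neighbors have linearly independent desired bearings, and let the sum of the cubed desired distances be less than $3\sqrt3$ times the ratio of the bearing gain to the distance gain. Then almost every trajectory either has a collision in finite time or converges exponentially to the desired shape. For three robots, this bound is exact when the two desired distances are equal; otherwise we prove only its sufficiency. For one bearing and two distance robots with a non-collinear desired shape in the plane, the same alternative holds for all gains, with the flipped shape as a second possible limit. Collisions cannot be omitted from either statement. Finally, for any fixed gains, we prove that these are the only connected bipartite graphs on which a dense set of desired shapes is asymptotically stable.
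\end{abstract}

\section{INTRODUCTION}
\IEEEPARstart{G}{radient} laws are a standard way to steer mobile robots to a prescribed shape, whether the shape is described by distances \cite{Krick} or by bearings \cite{Zhao}. When both ends of every link descend the same potential, the sum of the potentials is a Lyapunov function for the team. This argument is lost when one end of a link controls its length and the other end controls its direction, as happens when the robots carry different sensors.

Chan, Jayawardhana, and Garcia de Marina \cite{Chan} analyzed this situation for two and three robots in the plane. For one distance and two bearing robots (\textbf{1D2B}), and for one bearing and two distance robots (\textbf{1B2D}), they proved by linearization that the desired triangle is locally asymptotically stable \cite[Theorems 2 and 3]{Chan}. They also found distorted formations that travel at a constant velocity, some of them attractive. They suggested that a large ratio $\Rbd$ of the bearing gain to the distance gain might give global stability, but their global analysis covers two robots only.

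The closest later works change the controller or remain local. In \cite{ChanIso}, a signed area term is added to the distance law in order to secure isosceles triangles. In \cite{Chen}, linearization yields gain conditions for merging a robot into a stable heterogeneous formation. For teams made of distance robots only, directed triangles have been analyzed globally \cite{Cao}, and local stability on general directed graphs is known to depend on both the graph and the desired shape \cite{Theran}. We are not aware of a global convergence result for the unmodified laws of \cite{Chan} with more than two robots.

In this work, we keep those laws and obtain three results.
\begin{enumerate}
\item For one distance robot with $m$ bearing neighbors, in any dimension, the condition
\begin{equation}\label{eq:gain}
\sum_{j=1}^m (d_j^\star)^3<3\sqrt3\,\Rbd
\end{equation}
on the desired distances makes all velocities square integrable. If the desired bearings are also linearly independent, almost every trajectory either has a collision in finite time or converges exponentially to the desired shape (Theorem~\ref{thm:DB}). For $m=2$ and $d_1^\star=d_2^\star$, a moving formation exists whenever \eqref{eq:gain} fails (Theorem~\ref{thm:sharp}). For $d_1^\star\ne d_2^\star$, we do not determine the exact threshold.
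\item For the planar (\textbf{1B2D}) setup with a non-collinear desired shape, we classify the limiting behavior of all trajectories for all gains. Almost every trajectory has a collision in finite time or converges exponentially to the desired or the flipped shape (Theorem~\ref{thm:BD}).
\item On every other connected bipartite graph, and for any fixed gains, an open set of desired shapes is not asymptotically stable (Theorem~\ref{thm:graphs}). In the plane, this covers all such graphs with four or more robots.
\end{enumerate}
In the first two settings, collisions can occur from an open set of initial states. We therefore also give explicit collision-free regions of attraction.

Section~\ref{sec:prelim} states the model. Sections~\ref{sec:DB}, \ref{sec:BD}, and \ref{sec:other} prove the three results in turn. Section~\ref{sec:example} works out examples, and Section~\ref{sec:conclusion} concludes. One technical lemma is proved in the Appendix.

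\paragraph*{Notation}
The Euclidean norm is $\norm{\cdot}$. For $a,b\in\RN^2$, we write $a\times b=\det[a\ b]$, and $a^\perp$ is $a$ rotated counter-clockwise by $90^\circ$. The terms null, almost every, and a.e.\ refer to Lebesgue measure. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{PRELIMINARIES}\label{sec:prelim}

\subsection{Formations and control laws}
The robots have positions $p_i\in\RN^\nu$, where $\nu\ge2$. They are the vertices of a connected bipartite graph $\mathcal G$ whose two nonempty parts are the distance robots $\mathcal D$ and the bearing robots $\mathcal B$. Each link is sensed from both ends, and $\mathcal N_i$ is the set of neighbors of robot $i$. Put $z_{ij}=p_j-p_i$, $d_{ij}=\norm{z_{ij}}$, and $g_{ij}=z_{ij}/d_{ij}$. A superscript $\star$ marks the values at a desired configuration $p^\star$, in which neighbors have distinct positions. The closed loop of \cite{Chan} is
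\begin{equation}\label{eq:loop}
\dot p_i=
\begin{cases}
\Kd\sum_{j\in\mathcal N_i}\bigl(d_{ij}^2-(d_{ij}^\star)^2\bigr)z_{ij}, & i\in\mathcal D,\\[2pt]
\Kb\sum_{j\in\mathcal N_i}(g_{ij}-g_{ij}^\star), & i\in\mathcal B,
\end{cases}
\end{equation}
with $\Kd,\Kb>0$ and $\Rbd=\Kb/\Kd$. Stability always refers to the relative positions. A \emph{moving formation} is a configuration, with neighbors at distinct positions, in which all robots have the same nonzero velocity.

When $\mathcal G$ is a star, we label its center $0$ and its leaves $1,\dots,m$. We write $z_j,d_j,g_j$ for $z_{0j},d_{0j},g_{0j}$, and put $z=(z_1,\dots,z_m)$ and $P_j=I-g_jg_j^\top$. The star is called (\textbf{1D$m$B}) if its center is a distance robot and (\textbf{1B$m$D}) otherwise. The \emph{standard law} for link $j$ is
\begin{equation}\label{eq:standard}
f_j(d)=\Kd\bigl(d^2-(d_j^\star)^2\bigr)d .
\end{equation}
We abbreviate $f_j(d_j)$ to $f_j$. Under \eqref{eq:standard}, $f_jg_j$ is a polynomial in $z_j$.

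\subsection{Solutions and collisions}
A \emph{collision} occurs when two neighbors coincide. Coincidences of non-neighbors do not affect \eqref{eq:loop} and are ignored. To continue trajectories through collisions, we use the usual convex regularization. A \emph{solution} is a locally Lipschitz curve $p$ that satisfies the closed loop a.e.\ for some measurable functions $g_{ij}=-g_{ji}$ with
\[
\norm{g_{ij}}\le1,\qquad z_{ij}=d_{ij}g_{ij}.
\]
This differential inclusion is upper semicontinuous with compact convex values. Hence solutions exist from every initial state and can be continued as long as the relative positions stay bounded \cite[\S7]{Filippov}. Before the first collision, a solution is the unique classical one. We also have
\begin{equation}\label{eq:chain}
\dot d_j=g_j^\top\dot z_j\quad\text{a.e.},
\end{equation}
because $\dot z_j$ and $\dot d_j$ vanish a.e.\ on $\{t:z_j(t)=0\}$.

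\subsection{Convergence tools}
We use three standard facts.
\begin{itemize}
\item[(F1)] A Lipschitz and square integrable function on $[0,\infty)$ tends to zero (Barbalat's lemma).
\item[(F2)] Let $x$ be a bounded Lipschitz scalar function with $\dot x=\varphi(x)+o(1)$ a.e.\ as $t\to\infty$, where $\varphi$ is a nonzero polynomial. Then $x$ tends to a root of $\varphi$. Indeed, a level at which $\varphi\ne0$ can eventually be crossed in one direction only. So $x$ converges, and boundedness forces the limit to be a root.
\item[(F3)] If the Jacobian of a smooth vector field at an equilibrium has an eigenvalue with positive real part, then the equilibrium is unstable and attracts only a null set of initial states. The second assertion follows from the center-stable manifold theorem \cite{Shub}.
\end{itemize}

\subsection{Problem formulation}
We ask (i) what the solutions of \eqref{eq:loop} do when they start far from the desired shape, (ii) how large $\Rbd$ must be to exclude persistent motion, and (iii) on which graphs a generic desired shape is asymptotically stable.

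\section{THE (\textbf{1D$m$B}) ROBOT SETUP}\label{sec:DB}
Let $b_j=g_j-g_j^\star$. The robot velocities are $\dot p_0=u$ and $\dot p_j=-\Kb b_j$, and the link dynamics is
\begin{equation}\label{eq:DB}
\dot z_j=-\Kb b_j-u,\qquad u=\sum_{l=1}^m f_lg_l .
\end{equation}
Most of the analysis applies to a wider class of distance laws. We call $f_j\in C^1([0,\infty))$ \emph{admissible} if it is negative on $(0,d_j^\star)$, positive on $(d_j^\star,\infty)$, satisfies $f_j'(d_j^\star)>0$, and has an unbounded potential
\[
U_j(d)=\int_{d_j^\star}^{d}f_j(r)\,\mathrm dr .
\]
Throughout this section the $f_j$ are admissible, and $\mu_j=-\min f_j>0$. The standard law has its minimum at $d_j^\star/\sqrt3$, with $\mu_j=2\Kd(d_j^\star)^3/(3\sqrt3)$. For that law, \eqref{eq:gain} is therefore the same as
\begin{equation}\label{eq:mu}
\sum_{j=1}^m\mu_j<2\Kb .
\end{equation}

\subsection{Equilibrium and moving configurations}
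The next two propositions extend the planar computations of \cite{Chan} for $m\le2$.

\begin{proposition}[Equilibrium Configurations]\label{prop:local}
Let $g_1^\star,\dots,g_m^\star$ be linearly independent. Then $z^\star$ is the only collision-free state in which all robots rest, and it is locally exponentially stable.
\end{proposition}
\begin{IEEEproof}
At rest, all $b_j$ vanish and $\sum_jf_jg_j^\star=0$, so all $f_j$ vanish. Let $\zeta=z-z^\star$, $\rho_j=g_j^{\star\top}\zeta_j$, and $\kappa_j=f_j'(d_j^\star)$. The linearization is
\[
\dot\zeta_j=-\frac{\Kb}{d_j^\star}P_j^\star\zeta_j-\sum_l\kappa_l\rho_lg_l^\star .
\]
In the coordinates $\rho$ and $P_j^\star\zeta_j$, it is block triangular. Its diagonal blocks are $-(\Kb/d_j^\star)I$ and $-G\diag(\kappa)$, where $G$ is the Gram matrix of the $g_j^\star$. The last block is similar to the negative definite matrix $-G^{1/2}\diag(\kappa)G^{1/2}$.
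\end{IEEEproof}

\begin{proposition}[Moving Configurations]\label{prop:moving}
Take the standard law and linearly independent $g_j^\star$. Let $g_{\mathrm c}=\sum_j\lambda_jg_j^\star$, with $\sum_j\lambda_j=1$, be the point of their affine hull nearest to the origin. A moving formation exists if and only if
\begin{equation}\label{eq:moving}
2\Kb\lambda_j\le\mu_j\quad\text{for all }j .
\end{equation}
Its velocity is $2\Kb g_{\mathrm c}$.
\end{proposition}
\begin{IEEEproof}
Suppose the common velocity is $\Kb y\ne0$. Then $g_j=g_j^\star-y$, and $\norm{g_j}=1$ gives $y^\top g_j^\star=\norm y^2/2$. The distance robot satisfies $\sum_jf_j(g_j^\star-y)=\Kb y$. Taking the inner product with $y$ gives $\sum_jf_j=-2\Kb$, and hence
\[
\frac y2=\sum_j\frac{-f_j}{2\Kb}\,g_j^\star .
\]
Thus $y/2$ lies in the affine hull and is orthogonal to every $g_j^\star-y/2$. It follows that $y=2g_{\mathrm c}$ and $f_j(d_j)=-2\Kb\lambda_j$.

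Conversely, $g_{\mathrm c}\ne0$ by independence, and the vectors $g_j=g_j^\star-2g_{\mathrm c}$ have unit length. Together with distances solving $f_j(d_j)=-2\Kb\lambda_j$, they give every robot the velocity $2\Kb g_{\mathrm c}$. Such distances exist exactly when \eqref{eq:moving} holds, because $f_j$ maps $(0,\infty)$ onto $[-\mu_j,\infty)$.
\end{IEEEproof}

\subsection{Global convergence}
For weights $w_j>0$, define
\begin{equation}\label{eq:V}
V(z)=\sum_{j=1}^m\Bigl(U_j(d_j)+w_j\bigl(d_j-g_j^{\star\top}z_j\bigr)\Bigr).
\end{equation}
This function is nonnegative and has bounded sublevel sets. Its second term is the bearing potential of \cite{Zhao}, and the case $m=1$, $w_1=\Kb$ is the two-robot Lyapunov function of \cite{Chan}. The freedom in the weights is what allows more robots.

\begin{lemma}\label{lem:diss}
Along every solution of \eqref{eq:DB}, a.e.,
\begin{equation}\label{eq:diss}
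\dot V\le-\Bigl(1-\frac{\sum_jw_j}{2\Kb}\Bigr)\norm u^2
-\frac{\Kb}2\sum_j(w_j+f_j)\norm{b_j}^2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:chain}, $\dot V=\sum_j(f_jg_j+w_jb_j)^\top\dot z_j$. Substituting \eqref{eq:DB} gives
\[
\dot V=-\norm u^2-\sum_j\bigl(\Kb f_jg_j^\top b_j+\Kb w_j\norm{b_j}^2+w_jb_j^\top u\bigr).
\]
Since $\norm{g_j^\star}=1$, we have $2g_j^\top b_j=\norm{b_j}^2+\norm{g_j}^2-1$. If $d_j>0$, then $\norm{g_j}=1$. If $d_j=0$, then $\norm{g_j}\le1$ and $f_j\le0$. In both cases,
\[
f_jg_j^\top b_j\ge\tfrac12f_j\norm{b_j}^2 .
\]
Inserting this and $-b_j^\top u\le\frac{\Kb}2\norm{b_j}^2+\frac1{2\Kb}\norm u^2$ yields \eqref{eq:diss}.
\end{IEEEproof}

\begin{theorem}[Global Convergence]\label{thm:DB}
Consider \eqref{eq:DB} with admissible laws satisfying \eqref{eq:mu}, for instance the standard law under \eqref{eq:gain}. Along every solution, $z$ is bounded and all robot velocities are square integrable on $[0,\infty)$. In particular, there is no moving formation and no nonconstant periodic link motion. If the $g_j^\star$ are linearly independent, the following also hold.
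\begin{enumerate}
\item Along every solution, each $z_j$ tends to $z_j^\star$ or to $0$.
\item If $\liminf_{t\to\infty}d_j(t)>0$ for all $j$, then $p$ converges exponentially to a translate of $p^\star$.
\item For the standard law and almost every initial state, either a collision occurs in finite time or $p$ converges exponentially to a translate of $p^\star$.
\item If $f_j(0)<0$ for all $j$, as for $f_j(d)=k_j(d-d_j^\star)$ with $k_j>0$, then $z^\star$ is globally asymptotically stable, solutions being continued through collisions.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Choose $w_j>\mu_j$ with $\sum_jw_j<2\Kb$. Lemma~\ref{lem:diss} gives
\begin{equation}\label{eq:strict}
\dot V\le-c\Bigl(\norm u^2+\sum_j\norm{b_j}^2\Bigr).
\end{equation}
So $z$ is bounded, exists for all $t\ge0$, and is Lipschitz. Integrating \eqref{eq:strict} shows that $u$ and the $b_j$ are square integrable. The functions
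\[
z_j-d_jg_j^\star=d_jb_j,\qquad \sum_jf_jg_j^\star=u-\sum_jf_jb_j
\]
are Lipschitz by their left sides and square integrable by their right sides. By (F1), they tend to zero.

Now let the $g_j^\star$ be independent. Then $f_j(d_j)\to0$ for each $j$. Hence $d_j$ tends to $d_j^\star$ or to $0$, and the latter requires $f_j(0)=0$. This proves 1). With Proposition~\ref{prop:local}, it also proves 4) and the exponential convergence of $z$ in 2). The velocities then decay exponentially, which completes 2). Finally, a collision-free solution that is not covered by 2) has $d_k\to0$ for some $k$. Such solutions start in a null set by Lemma~\ref{lem:null} in the Appendix, whose proof does not use 3). This proves 3).
\end{IEEEproof}

The same function gives an explicit collision-free region of attraction for arbitrary gains.

\begin{corollary}\label{cor:DB}
Let the $g_j^\star$ be linearly independent. Choose $w_j>0$ with $\sum_jw_j<2\Kb$, and $\ell_j\in[0,d_j^\star)$ with $f_j>-w_j$ on $[\ell_j,\infty)$. If $d_j(0)>\ell_j$ for all $j$ and $V(z(0))<\min_jU_j(\ell_j)$, then $d_j(t)>\ell_j$ for all $j$ and $t$, and $z\to z^\star$ exponentially.
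\end{corollary}
\begin{IEEEproof}
As long as all $d_j\ge\ell_j$, inequality \eqref{eq:strict} holds and $U_j(d_j)\le V(z(0))<U_j(\ell_j)$. So each $d_j$ stays bounded away from $\ell_j$, and the preceding proof applies.
\end{IEEEproof}

\subsection{Sharpness of the gain bound}

\begin{theorem}[Sharpness]\label{thm:sharp}
Take the standard law and suppose that \eqref{eq:gain} fails.
\begin{enumerate}
\item If $m=1$, or if $m=2$ and $d_1^\star=d_2^\star$, a moving formation exists for every choice of linearly independent desired bearings.
\item If $3\le m\le\nu$ and $2\max_j(d_j^\star)^3<\sum_j(d_j^\star)^3$, a moving formation exists for some choice of linearly independent desired bearings.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Put $\alpha_j=\mu_j/\sum_l\mu_l$. Since $\sum_l\mu_l\ge2\Kb$, condition \eqref{eq:moving} holds whenever $\lambda=\alpha$. In case 1) this equality is automatic, as $\lambda=1$ or $\lambda=(\frac12,\frac12)$. These are the moving formations of \cite{Chan}.

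In case 2), each $\alpha_j$ is less than the sum of the others. Any $m\ge3$ lengths with this property are the side lengths of a closed polygon whose sides span $\RN^{m-1}$. For $m=3$, take a triangle. For $m\ge4$, replace the two shortest lengths by one length slightly below their sum. The property persists, so induction gives a polygon in $\RN^{m-2}$. Then replace the new side by the two original ones, with their common vertex outside $\RN^{m-2}$.

We obtain unit vectors $n_j$ spanning $\RN^{m-1}$ with $\sum_j\alpha_jn_j=0$. Up to a factor, this is their only linear relation. Hence the vectors $g_j^\star=(n_j,1)/\sqrt2\in\RN^m\subseteq\RN^\nu$ are independent. The point of their affine hull nearest to the origin is $(0,1)/\sqrt2=\sum_j\alpha_jg_j^\star$, so $\lambda=\alpha$.
\end{IEEEproof}

\begin{remark}\label{rem:gap}
Consider a non-collinear (\textbf{1D2B}) shape under the standard law. If $d_1^\star=d_2^\star=d^\star$, then all solutions whose link lengths stay bounded away from zero converge to the desired shape \emph{if and only if} $d^\star<\sqrt3(\Rbd/2)^{1/3}$. This is the value at which moving formations first appear in \cite{Chan}. If $d_1^\star\ne d_2^\star$, a gap remains: when
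\[
2\min_j(d_j^\star)^3<3\sqrt3\,\Rbd\le(d_1^\star)^3+(d_2^\star)^3,
\]
there is no moving formation, but we have not excluded oscillations.
\end{remark}

\subsection{Collisions}
No choice of gains removes the collision alternative from Theorem~\ref{thm:DB}.

\begin{proposition}\label{prop:collDB}
Take the standard law with arbitrary gains, $m=2$, and $g_1^{\star\top}g_2^\star<0$. For a nonempty open set of initial states, $z_1$ vanishes from some finite time on and $z_2\to z_2^\star$.
\end{proposition}
\begin{IEEEproof}
The relation between $z_j$ and $g_j$ is monotone, and $u$ is a polynomial in $z$. By Gronwall's inequality, solutions are unique in forward time.

Consider the two-robot equation $\dot z_2=-\Kb b_2-f_2g_2$. Its equilibrium $z_2^\star$ is exponentially stable, and $\dot d_2\le-f_2$ shows that it preserves the inequality $d_2<d_2^\star$. Let $\Omega$ be the part of a small forward invariant open neighborhood of $z_2^\star$ where $d_2<d_2^\star$. On $\Omega$, the number $f_2$ is negative and small, so
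\[
\norm{\Kb g_1^\star-f_2g_2}<\Kb .
\]
Thus $z_1\equiv0$ and $g_1=g_1^\star-f_2g_2/\Kb$ extend any two-robot trajectory in $\Omega$ to a solution of \eqref{eq:DB}. Near a given point of $\{0\}\times\Omega$, and for $z_1\ne0$,
\[
\dot d_1=-\Kb-f_1+g_1^\top(\Kb g_1^\star-f_2g_2)\le-c .
\]
Every solution starting close enough to that point therefore reaches $\{0\}\times\Omega$ in finite time.
\end{IEEEproof}

\section{THE (\textbf{1B2D}) ROBOT SETUP}\label{sec:BD}
In this section $\nu=2$, the distance law is the standard one, and $g_1^\star\ne\pm g_2^\star$. The gains are arbitrary. We rescale time so that $\Kb=1$ and $\Kd=1/\Rbd$. Put $s=g_1^\star+g_2^\star$, so that $0<\norm s<2$. The velocities are $\dot p_0=v$ and $\dot p_j=-f_jg_j$, and
\begin{equation}\label{eq:BD}
\dot z_j=-f_jg_j-v,\qquad v=g_1+g_2-s .
\end{equation}
By \eqref{eq:chain},
\begin{equation}\label{eq:radial}
\dot d_j=-f_j(d_j)-g_j^\top v\quad\text{a.e.}
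\end{equation}
Since $\norm v\le4$, every solution $z$ is bounded and Lipschitz on $[0,\infty)$. Away from collisions, $d_j\dot g_j=-P_jv$, and hence
\begin{equation}\label{eq:vdot}
\dot v=-\Bigl(\frac{P_1}{d_1}+\frac{P_2}{d_2}\Bigr)v .
\end{equation}

\subsection{Equilibrium and moving configurations}
The following facts are due to \cite[Section V]{Chan}. We include a short proof.

\begin{proposition}\label{prop:BD}
The collision-free equilibria of \eqref{eq:BD} are $z^\star$, the flipped shape $z^{\mathrm F}=(d_1^\star g_2^\star,d_2^\star g_1^\star)$, and at most finitely many collinear moving formations. The first two are locally exponentially stable. At each of the others, the Jacobian has a positive eigenvalue.
\end{proposition}
\begin{IEEEproof}
At an equilibrium, $f_jg_j=-v$. If $v=0$, then $d_j=d_j^\star$ and $g_1+g_2=s$, which gives $z^\star$ or $z^{\mathrm F}$. Near these points, $(v,d_1,d_2)$ are coordinates. By \eqref{eq:radial} and \eqref{eq:vdot}, the Jacobian is block triangular with negative definite diagonal blocks.

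If $v\ne0$, then $g_1$, $g_2$, and $s$ are parallel to $v$. So $g_j=\sigma_js/\norm s$ with $\sigma_j=\pm1$, and $f_j(d_j)=-\sigma_j\gamma$ with $\gamma=\sigma_1+\sigma_2-\norm s$. These equations have finitely many solutions. The polar angles $\phi_j$ of the $g_j$ satisfy $d_j\dot\phi_j=-\partial W/\partial\phi_j$, where $W=\norm v^2/2$. Their linearization does not involve the variations of $d_1,d_2$, and its matrix is $-\diag(d_1,d_2)^{-1}H$ with
\[
H=\begin{bmatrix}1-\sigma_1\gamma&\sigma_1\sigma_2\\ \sigma_1\sigma_2&1-\sigma_2\gamma\end{bmatrix}.
\]
If $\sigma_1=\sigma_2$, then $H$ has the eigenvalue $-\sigma_1\gamma<0$. Otherwise $\det H=-\gamma^2<0$. In both cases $-\diag(d_1,d_2)^{-1}H$ has a positive eigenvalue.
\end{IEEEproof}

\subsection{Global convergence}
By \eqref{eq:vdot}, the bearing robot never speeds up between collisions. We show that this remains true across them, by adapting the classical increment argument for monotone flows \cite{Brezis}.

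\begin{lemma}\label{lem:speed}
Along every solution, $\norm v$ agrees a.e.\ with a nonincreasing function.
\end{lemma}
\begin{IEEEproof}
Let $\Delta$ denote the increment over $[t,t+\tau]$. From $z_j^\top g_j=d_j$ and $\norm{g_j}\le1$, we get
\[
z_j(t)^\top\Delta g_j\le0\le z_j(t+\tau)^\top\Delta g_j .
\]
Therefore $|z_j(t)^\top\Delta g_j|\le\Delta z_j^\top\Delta g_j\le C\tau\norm{\Delta g_j}$. The velocity $\dot p_j$ is Lipschitz in time and is a bounded scalar multiple of $z_j$. So $\Delta p_j=\tau\dot p_j(t)+O(\tau^2)$ and $\Delta p_j^\top\Delta g_j\le C\tau^2\norm{\Delta g_j}$. It follows that, a.e.,
\[
\frac12\ddt\norm{\Delta p_0}^2=\sum_j(\Delta p_j-\Delta z_j)^\top\Delta g_j\le C\tau^2\sum_j\norm{\Delta g_j}.
\]
Divide by $\tau^2$ and integrate between times $t_1<t_2$ at which $\dot p_0=v$. As $\tau\to0$, the right side tends to zero, because translation is continuous in $L^1$. Hence $\norm{v(t_2)}\le\norm{v(t_1)}$.
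\end{IEEEproof}

Let $v_\infty\ge0$ be the limit of this nonincreasing function.

\begin{lemma}\label{lem:clear}
If $v_\infty>0$, then $\liminf_{t\to\infty}d_j(t)>0$ for $j=1,2$.
\end{lemma}
\begin{IEEEproof}
Since $\norm s<2$, the function $Y=\sum_j(d_j-s^\top z_j/2)$ lies between two positive multiples of $d_1+d_2$. Moreover, $\dot Y=-\norm v^2+O(d_1+d_2)$. If $Y$ ever became small enough, it would keep decreasing at a rate of at least $v_\infty^2/2$ and turn negative. Thus $d_1+d_2\ge c$ at all times. Also, $v=0$ a.e.\ on $\{t:z_1(t)=0\}$ by \eqref{eq:BD}. This set is therefore null, and $\norm{g_1}=1$ a.e.

Suppose that $d_1(t_k)\to0$ with $t_k\to\infty$; the case of $d_2$ is symmetric. Pass to a subsequence along which $s-g_2(t_k)\to q$. For small $\tau$ and large $k$, the distance $d_2$ is bounded away from zero on $[t_k-\tau,t_k+\tau]$, so $g_2$ is uniformly Lipschitz there. On this interval, write $\approx$ for equality a.e.\ up to $O(\tau)+o(1)$ as $k\to\infty$. Then
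\[
v\approx g_1-q,\qquad\norm v\approx v_\infty,\qquad\dot z_1\approx-v .
\]
Expanding $\norm{g_1-v}^2\approx\norm q^2$ gives $g_1^\top v\approx\gamma$, where now $\gamma=(1+v_\infty^2-\norm q^2)/2$. Hence $\dot d_1\approx-\gamma$, and
\begin{equation}\label{eq:twosides}
0\le d_1(t_k\pm\tau)=\mp\gamma\tau+O(\tau^2)+o(1).
\end{equation}
Letting $k\to\infty$ and then $\tau\to0$ shows that $\gamma=0$. But then $q^\top\dot z_1\approx-(g_1-v)^\top v\approx v_\infty^2$, so
\[
q^\top z_1(t_k+\tau)=v_\infty^2\tau+O(\tau^2)+o(1).
\]
By \eqref{eq:twosides}, the left side is $O(\tau^2)+o(1)$. This is a contradiction for small $\tau$.
\end{IEEEproof}

\begin{theorem}[Limiting Behavior for All Gains]\label{thm:BD}
Consider the planar \emph{(\textbf{1B2D})} setup with the standard law, $g_1^\star\ne\pm g_2^\star$, and arbitrary positive gains. Every solution has exactly one of the following properties.
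\begin{itemize}
\item[(a)] $z$ converges exponentially to $z^\star$ or to $z^{\mathrm F}$.
\item[(b)] $z$ converges to a collinear moving formation.
\item[(c)] $v_\infty=0$, each $d_j$ tends to $d_j^\star$ or to $0$, and at least one of them tends to $0$.
\end{itemize}
For almost every initial state, either a collision occurs in finite time or (a) holds.
\end{theorem}
\begin{IEEEproof}
Suppose $v_\infty=0$. By \eqref{eq:radial} and (F2), each $d_j$ tends to $d_j^\star$ or to $0$. If neither limit is zero, then $g_1,g_2$ are eventually continuous and $g_1+g_2\to s$. So $(g_1,g_2)$ tends to $(g_1^\star,g_2^\star)$ or to $(g_2^\star,g_1^\star)$, and Proposition~\ref{prop:BD} gives (a). Otherwise (c) holds.

Suppose $v_\infty>0$. By Lemma~\ref{lem:clear}, the solution eventually stays in a compact set on which \eqref{eq:BD} is smooth. There,
\[
\frac12\ddt\norm v^2=-\sum_j\frac{\norm{P_jv}^2}{d_j}.
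\]
By LaSalle's principle, $P_1v=P_2v=0$ and $v\ne0$ on the $\omega$-limit set. Hence $g_j=\pm s/\norm s$ on that set. As the set is connected, $g_1$, $g_2$, and $v$ converge. By \eqref{eq:radial} and (F2), the $d_j$ converge too, which gives (b).

Collision-free solutions of type (b) start in a null set by Proposition~\ref{prop:BD} and (F3). The same is true for type (c) by Lemma~\ref{lem:null}, whose proof uses only the classification just obtained.
\end{IEEEproof}

\begin{corollary}\label{cor:BD}
Suppose that $g_1(0)\times g_2(0)$ has the sign of $g_1^\star\times g_2^\star$, that
\[
\norm{v(0)}<\min\{\norm s,\,2-\norm s\},
\]
and that $f_j(\ell_j)<-\norm{v(0)}$ for some $\ell_j\in(0,d_j(0)]$, $j=1,2$. Then $d_j(t)\ge\ell_j$ for all $t$, and $z\to z^\star$ exponentially.
\end{corollary}
\begin{IEEEproof}
By \eqref{eq:radial} and Lemma~\ref{lem:speed}, $\dot d_j>0$ whenever $d_j=\ell_j$. This excludes collisions and (c). Also, $\norm{g_1+g_2}=\norm{s+v}$ stays in a compact subset of $(0,2)$. So $g_1\times g_2$ keeps its sign and stays away from zero, which excludes (b) and the limit $z^{\mathrm F}$.
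\end{IEEEproof}

\begin{remark}
Case (c) occurs for an open set of initial states, whatever the gains and the desired triangle. Near $z=(0,d_2^\star s/\norm s)$ we have $\norm{s-g_2}\le1-c$. Hence $\dot d_1=-f_1-1+g_1^\top(s-g_2)\le-c/2$ there whenever $d_1>0$. So $z_1$ reaches zero and stays there as long as $z_2$ remains close to $d_2^\star s/\norm s$. During that time $v=0$ a.e., so $g_2$ is constant and $d_2$ moves toward $d_2^\star$. The collision is therefore permanent.
\end{remark}

\section{THE REMAINING ROBOT SETUPS}\label{sec:other}
We return to a general graph. With $x_i=p_i-p_i^\star$, the linearization of \eqref{eq:loop} at $p^\star$ is
\begin{equation}\label{eq:lin}
\dot x_i=-\sum_{l\in\mathcal N_i}M_{il}(x_i-x_l),
\end{equation}
where $M_{il}=2\Kd z_{il}^\star z_{il}^{\star\top}$ for $i\in\mathcal D$, and $M_{il}=(\Kb/d_{il}^\star)(I-g_{il}^\star g_{il}^{\star\top})$ for $i\in\mathcal B$. Translations lie in the kernel, so every nonzero eigenvalue of \eqref{eq:lin} belongs to the dynamics of the relative positions.

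The source of instability is a link whose two ends are both held by further links.

\begin{lemma}\label{lem:four}
Let $e,g,h\in\RN^2$ be unit vectors with
\begin{equation}\label{eq:sign}
(e\times g)(h\times g)(e^\top h)<0 .
\end{equation}
For all $a_1,\dots,a_4>0$, the following system has a positive eigenvalue:
\begin{equation}\label{eq:four}
\begin{aligned}
\dot x&=-a_1ee^\top x-a_2gg^\top(x-y),\\
\dot y&=-a_3h^\perp h^{\perp\top}y-a_4g^\perp g^{\perp\top}(y-x).
\end{aligned}
\end{equation}
\end{lemma}
\begin{IEEEproof}
The system matrix is $-L_1\diag(a_1,\dots,a_4)L_2^\top$, where
\[
L_1=\begin{bmatrix}e&g&0&0\\0&0&h^\perp&g^\perp\end{bmatrix},\quad
L_2=\begin{bmatrix}e&g&0&-g^\perp\\0&-g&h^\perp&g^\perp\end{bmatrix}.
\]
We have $\det L_1=(e\times g)(h\times g)$. Adding the second block row of $L_2$ to the first and exchanging the two middle columns gives $\det L_2=e\times h^\perp=e^\top h$. By \eqref{eq:sign}, the monic characteristic polynomial is negative at zero, so it has a positive root.
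\end{IEEEproof}

\begin{proposition}\label{prop:nonstar}
Suppose $\mathcal G$ is not a star, and fix $\Kd,\Kb>0$. Then the desired shape is unstable for all $p^\star$ in a nonempty open set.
\end{proposition}
\begin{IEEEproof}
Eigenvalues depend continuously on $p^\star$. By (F3), it suffices to find one $p^\star$ for which \eqref{eq:lin} has an eigenvalue with positive real part. We choose $p^\star$ in a coordinate plane. Perturbations within that plane form an invariant subspace, so we may assume $\nu=2$.

A connected bipartite graph that is not a star has adjacent vertices $i\in\mathcal D$ and $j\in\mathcal B$ that both have degree at least two. Label the robots by positive integers, and for small $\epsilon>0$ set
\[
p_i^\star=(0,0),\quad p_j^\star=(2,1),\quad p_l^\star=(1+\epsilon l,0)\ \ (l\ne i,j).
\]
Let $e=(1,0)$, $g=(2,1)/\sqrt5$, and $h=(1,1)/\sqrt2$. These vectors satisfy \eqref{eq:sign}.

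All links at a robot $l\in\mathcal B\setminus\{j\}$ are parallel to $e$, so $e^\top x_l$ is constant. Restrict \eqref{eq:lin} to the invariant subspace on which these constants vanish. The neighbors of such a robot sense $x_l$ only through $e^\top x_l$. Hence the variables indexed by $\mathcal D\cup\{j\}$ obey a closed linear system, with matrix $A_\epsilon$, say. Every eigenvalue of $A_\epsilon$ is an eigenvalue of \eqref{eq:lin}.

The coefficients of order $1/\epsilon$ occur only in the equations just discarded, so $A_\epsilon$ has a limit $A_0$ as $\epsilon\to0$. In this limit, links that meet neither $i$ nor $j$ have weight zero. The links from $j$ to robots other than $i$ become parallel to $h$. So $h^{\perp\top}x_l$ is constant under $A_0$ for every $l\in\mathcal D\setminus\{i\}$, and robot $j$ senses $x_l$ only through this quantity. On the subspace where these constants vanish, $(x_i,x_j)$ obeys \eqref{eq:four}. All four coefficients are positive, since $i$ and $j$ each have a further neighbor. By Lemma~\ref{lem:four}, $A_0$ has a positive eigenvalue. Thus $A_\epsilon$ has an eigenvalue with positive real part for small $\epsilon>0$.
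\end{IEEEproof}

\begin{theorem}[Generically Stable Graphs]\label{thm:graphs}
Fix $\nu\ge2$, gains $\Kd,\Kb>0$, and a connected bipartite graph $\mathcal G$ with parts $\mathcal D$ and $\mathcal B$. For the closed loop \eqref{eq:loop}, the following are equivalent.
\begin{enumerate}
\item The desired shape is locally asymptotically stable for a dense set of $p^\star$.
\item The desired shape is locally exponentially stable for an open dense set of $p^\star$.
\item $\mathcal G$ is \emph{(\textbf{1D$m$B})} with $m\le\nu$, or $\nu=2$ and $\mathcal G$ is \emph{(\textbf{1B2D})}.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Propositions~\ref{prop:local} and \ref{prop:BD} show that 3) implies 2), and 2) implies 1). Assume 1). By Proposition~\ref{prop:nonstar}, $\mathcal G$ is a star. We exclude the stars not listed in 3) by showing that, for an open set of $p^\star$, the equilibrium $z^\star$ is not isolated.

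For (\textbf{1D$m$B}) with $m>\nu$, there is a nontrivial relation $\sum_j\alpha_jg_j^\star=0$. For small $\epsilon$, choose $d_j$ near $d_j^\star$ with $f_j(d_j)=\epsilon\alpha_j$. Then all robots rest at $z_j=d_jg_j^\star$.

For (\textbf{1B$m$D}) with $m\ge2$ and $(m,\nu)\ne(2,2)$, we have $m(\nu-1)>\nu$. If the $g_j^\star$ are not all parallel, the map $(g_1,\dots,g_m)\mapsto\sum_jg_j$ from the product of unit spheres to $\RN^\nu$ is a submersion at $(g_1^\star,\dots,g_m^\star)$. Its fiber through that point has positive dimension. For every point of the fiber, all robots rest at $z_j=d_j^\star g_j$.
\end{IEEEproof}

Theorems~\ref{thm:DB} and \ref{thm:BD} therefore address every connected bipartite graph on which a generic shape is locally asymptotically stable.

\section{NUMERICAL EXAMPLE}\label{sec:example}
The values below are obtained by evaluating the formulas of the previous sections.

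\subsection{The \emph{(\textbf{1D2B})} setup}
The triangles simulated in \cite{Chan} have $d_1^\star=d_2^\star=4$. For them, \eqref{eq:gain} reads $\Rbd>128/(3\sqrt3)\approx24.63$. By Remark~\ref{rem:gap}, this threshold is exact for every angle in $(0^\circ,180^\circ)$ between the two desired links.

Take $\Kd=1$ and $\Kb=25$. Corollary~\ref{cor:DB} applies with $w_j=24.8$ and $\ell_j=0$, and it certifies the region $V<64$. If the initial distances are correct and each bearing is wrong by at most $45^\circ$, then $V\le198.4(1-\cos45^\circ)<59$. The robots then reach the desired shape without a collision.

\subsection{A chain of four robots}
Consider the path $1$--$2$--$3$--$4$ with $\mathcal B=\{1,3\}$, $\mathcal D=\{2,4\}$, and desired positions
\[
(-1,0),\quad(0,0),\quad(2,1),\quad(3,2).
\]
The directions $e,g,h$ of the consecutive links satisfy \eqref{eq:sign}. Under \eqref{eq:lin}, both $e^\top x_1$ and $h^{\perp\top}x_4$ are constant. Where they vanish, $(x_2,x_3)$ obeys \eqref{eq:four}. By Lemma~\ref{lem:four}, this shape and all nearby planar shapes are unstable for \emph{every} choice of positive gains.

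\section{CONCLUSIONS \& FUTURE WORK}\label{sec:conclusion}
We have extended the local three-robot theorems of \cite{Chan} to global statements about the same control laws. Under \eqref{eq:gain} and with independent desired bearings, a (\textbf{1D$m$B}) team collides or reaches the desired shape from almost every initial state. For all gains, a planar (\textbf{1B2D}) team with a non-collinear desired shape collides or reaches that shape or its flip from almost every initial state. On every other connected bipartite graph, any fixed gains fail to stabilize an open set of shapes.

Two questions remain. The first is whether oscillations can occur in the range of gains left open in Remark~\ref{rem:gap}. The second is which shapes on graphs with cycles can be stabilized when the gains may depend on the shape.

\appendix[Collisions at Infinite Time]
Call a solution \emph{exceptional} if it is collision-free on $[0,\infty)$ and the set $S=\{k:d_k(t)\to0\}$ is nonempty. The vector field is discontinuous at the limit of such a solution, so (F3) does not apply. We use instead an indefinite quadratic form, in the manner of the classical cone arguments for stable manifolds.

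\begin{lemma}\label{lem:null}
Take the standard law. Consider either the \emph{(\textbf{1D$m$B})} setup under \eqref{eq:gain} with linearly independent desired bearings, or the setup of Theorem~\ref{thm:BD}. The initial states of exceptional solutions form a null set.
\end{lemma}
\begin{IEEEproof}
Rescale time so that $\Kb=1$. Steps 1 and 2 concern a single exceptional solution.

\emph{Step 1: The bearings converge.}
In the (\textbf{1D$m$B}) setup, part 1) of Theorem~\ref{thm:DB} gives $u\to0$. Since $d_j\dot g_j=P_j(g_j^\star-u)$, the function $\chi_j=g_j^\top g_j^\star$ satisfies
\[
d_j\dot\chi_j\ge1-\chi_j^2-\norm u .
\]
So for each level in $(0,1)$, there is a time after which $\chi_j$ cannot cross it downward. As $b_j$ is square integrable, $\limsup\chi_j=1$. Hence $g_j\to g_j^\star$.

In the (\textbf{1B2D}) setup, the solution is of type (c). So $v\to0$, and $(g_1,g_2)$ tends to $(g_1^\star,g_2^\star)$ or to $(g_2^\star,g_1^\star)$. We claim that $S$ has only one element. Suppose both distances tend to zero. For large $t$ we have $P_1+P_2\succeq cI$, and \eqref{eq:vdot} gives
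\[
\ddt\norm v\le-\frac{c\norm v}{\max_jd_j}.
\]
In particular, $J(t)=\int_t^\infty\norm v$ is finite. For large $t$, \eqref{eq:radial} gives $\dot d_j\ge-\norm v$, so $0<d_j\le J$. Therefore $\ddt\norm v\le c\dot J/J$, and $\norm v\le C+c\log J\to-\infty$. This contradiction proves the claim.

In both setups we now have $z\to\bar z$, $g_j\to\bar g_j$, and $\dot z\to0$. The $\bar g_j$ are linearly independent, and there are finitely many possible limits $(\bar z,\bar g)$.

\emph{Step 2: The derivatives $\dot g_j$ tend to zero.}
For $j\notin S$, this follows from $\dot g_j=P_j\dot z_j/d_j$. Let $k\in S$, and differentiate \eqref{eq:DB} or \eqref{eq:BD}. Each $f_jg_j$ is a polynomial in $z_j$, and in \eqref{eq:BD} the other index is not in $S$. Hence $\ddot z_k=-\dot g_k+o(1)$. On the other hand, $\ddot z_k=\ddot d_kg_k+2\dot d_k\dot g_k+d_k\ddot g_k$. Taking the inner product with $\dot g_k$ gives
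\[
\frac{d_k}2\ddt\norm{\dot g_k}^2\le-(1+2\dot d_k)\norm{\dot g_k}^2+o(1)\norm{\dot g_k}.
\]
Since $d_k$ is bounded and $\dot d_k\to0$, it follows that $\dot g_k\to0$.

\emph{Step 3: The difference of two solutions.}
Fix a limit $(\bar z,\bar g)$ and a small $\delta>0$. Let $X_\delta$ be the set of initial states of exceptional solutions with this limit along which $\norm{z-\bar z}$, $\norm{g_j-\bar g_j}$, and $\norm{\dot g_j}$ never exceed $\delta$. By continuous dependence, $X_\delta$ is a Borel set. Every exceptional solution with this limit lies in $X_\delta$ at some integer time, and the time-$n$ maps of the classical flow are diffeomorphisms between open sets. So it suffices to show that $X_\delta$ is null for one $\delta$. All constants below are independent of $\delta$.

Let $z$ and $\tilde z$ be solutions starting in $X_\delta$, and put $\zeta=z-\tilde z$. Let $\hat g_j$ be the unit vector along $g_j+\tilde g_j$. Both $\hat g_j-\bar g_j$ and the derivative of $\hat g_j$ are $O(\delta)$. The identity
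\[
\zeta_j=\frac{d_j-\tilde d_j}2(g_j+\tilde g_j)+\frac{d_j+\tilde d_j}2(g_j-\tilde g_j)
\]
is an orthogonal decomposition, which we write as $\zeta_j=\rho_j\hat g_j+\eta_j$. Thus
\[
g_j-\tilde g_j=\beta_j\eta_j,\qquad\beta_j=\frac2{d_j+\tilde d_j}.
\]
Here $\beta_j\ge1/\delta$ for $j\in S$, and $\beta_j=1/d_j^\star+O(\delta)$ otherwise. Put $\eta_S=(\eta_k)_{k\in S}$, and write $\simeq$ for equality up to $O(\norm{\eta_S}+\delta\norm\zeta)$. Let $\bar P_j=I-\bar g_j\bar g_j^\top$ and $\kappa_j=f_j'(\norm{\bar z_j})$. Then $\kappa_j<0$ for $j\in S$, and $\kappa_j>0$ otherwise. The Jacobian of $f_jg_j$ at $\bar z_j$ is $\kappa_jI$ in the first case and $\kappa_j\bar g_j\bar g_j^\top$ in the second. In both cases,
\[
f_j(d_j)g_j-f_j(\tilde d_j)\tilde g_j\simeq\kappa_j\rho_j\bar g_j .
\]

In the (\textbf{1D$m$B}) setup, we get $\dot\zeta_j\simeq-\beta_j\eta_j-y$ with $y=\sum_l\kappa_l\rho_l\bar g_l$. Put $\omega_j=\bar P_j\zeta_j$ for $j\notin S$, and $\xi=(\rho,(\omega_j)_{j\notin S})$. Because $\hat g_j^\top\eta_j=0$ exactly, the large coefficients $\beta_k$ drop out of $\dot\rho$. With $G$ the Gram matrix of the $\bar g_j$,
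\[
\dot\rho\simeq-G\diag(\kappa)\rho,\qquad
\dot\omega_j\simeq-\omega_j/d_j^\star-\bar P_jy .
\]
By Sylvester's law of inertia, the eigenvalues of $-G\diag(\kappa)$ are real and nonzero, and $|S|$ of them are positive.

In the (\textbf{1B2D}) setup, assume by symmetry that $S=\{1\}$. Then
\begin{align*}
\dot\zeta_j&\simeq-\kappa_j\rho_j\bar g_j-\beta_1\eta_1-\beta_2\eta_2,\\
\dot\eta_1&\simeq-\beta_1\eta_1-\beta_2\bar P_1\eta_2 .
\end{align*}
Put $\omega=\zeta_2-\eta_1$ and $\xi=(\rho_1,\omega)$. The term $\beta_1\eta_1$ again drops out:
\begin{align*}
\dot\rho_1&\simeq-\kappa_1\rho_1-\bar g_1^\top\bar P_2\omega/d_2^\star,\\
\dot\omega&\simeq-\bigl(\kappa_2\bar g_2\bar g_2^\top+\bar g_1\bar g_1^\top\bar P_2/d_2^\star\bigr)\omega .
\end{align*}
The last matrix is triangular in the basis $(\bar g_2,\bar g_2^\perp)$. So the eigenvalues of this linear system are $-\kappa_1>0$, $-\kappa_2<0$, and $-(\bar g_1\times\bar g_2)^2/d_2^\star<0$.

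In both setups, $\dot\eta_k=-\beta_k\eta_k+O(\norm\zeta)$ for $k\in S$. We have thus obtained
\begin{equation}\label{eq:slowfast}
\dot\xi\simeq A\xi,\quad
\ddt\norm{\eta_S}^2\le-\frac2\delta\norm{\eta_S}^2+C\norm{\eta_S}\norm\zeta,
\end{equation}
where the fixed matrix $A$ has real nonzero eigenvalues, at least one of them positive. Moreover, $(\xi,\eta_S)=T\zeta+O(\delta\norm\zeta)$. Here $T$ is the fixed linear isomorphism obtained by using $\bar g_j$ in place of $\hat g_j$ in the orthogonal decompositions. In particular, $\norm\zeta\le C(\norm\xi+\norm{\eta_S})$.

\emph{Step 4: The set $X_\delta$ is null.}
There is a quadratic form $N$ whose derivative along $\dot\xi=A\xi$ is at most $-\norm\xi^2$ and which satisfies $N(\xi_0)<0$ for some $\xi_0$. To construct it, take a Lyapunov form for $A$ on the stable subspace, subtract one for $-A$ on the unstable subspace, and rescale. Let $Q=N(\xi)+\norm{\eta_S}^2$. By \eqref{eq:slowfast},
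\[
\dot Q\le-(1-C\delta)\norm\xi^2-\Bigl(\frac2\delta-C\Bigr)\norm{\eta_S}^2+C\norm\xi\norm{\eta_S}.
\]
The right side is nonpositive for small $\delta$. Since $\zeta\to0$, we have $Q\to0$, and therefore $Q\ge0$ at $t=0$. If $\zeta(0)$ were a nonzero multiple of $T^{-1}(\xi_0,0)$, we would instead have $Q<0$ at $t=0$, again for small $\delta$. So every line in that direction meets $X_\delta$ in at most one point. By Fubini's theorem, $X_\delta$ is null.
\end{IEEEproof}

\end{document}
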